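\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\lng}{\langle}
\newcommand{\rng}{\rangle}
\newcommand{\R}{\mathbb R}
\newenvironment{proof}{{\noindent\bf Proof.}}{\hfill$\Box$\medskip}

\begin{document}

\title{The optimal exponents in the duality between approximately isotone and approximately subadditive cone projections\thanks{{\it Key words and phrases:} isotone projections, subadditive projections, stability, lattice-like operations.}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For mutually dual closed convex cones $K$ and $L$ of a Hilbert space, S.~Z.~N\'emeth proved that the isotonicity of the metric projection $P_K$ is equivalent to the subadditivity of $P_L$. We determine how much of this equivalence survives when errors are allowed. Measure the errors on the unit ball against the $\theta$-th power of the norm of the increment, where $0\le\theta\le1$. An error $\varepsilon\le1$ in subadditivity causes an error of order at most $\varepsilon^{1/(2-\theta)}$ in isotonicity, and an error $\varepsilon\le 1$ in isotonicity causes an error of order at most $\varepsilon^{(1-\theta)/(2-\theta)}$ in subadditivity. The constants are absolute, and simplicial cones in $\R^3$ and $\R^4$ attain both orders. The same cones show that neither implication of the duality follows from the identities satisfied by the lattice-like operations. Finally, the duality holds in incomplete inner product spaces whenever the projections exist, but we construct there a dual pair of pointed generating cones, with $P_K$ isotone and $P_L$ subadditive, neither of which is latticial.
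\end{abstract}

\section{Introduction}

By a cone of a Hilbert space we shall always mean a closed convex cone. Order properties of the metric projection $P_K$ onto a cone $K$ yield convergence proofs for iterative methods for complementarity problems (see \cite{IN2} and the introduction of \cite{N12}). Two such properties are dual to each other. If $L$ is the dual cone of $K$, then the following are equivalent:
\begin{enumerate}[(i)]
\item $P_K$ is isotone, that is, $P_Kv-P_Ku\in K$ whenever $v-u\in K$;
\item $P_L$ is subadditive, that is, $P_Lu+P_Lv-P_L(u+v)\in L$ for all $u,v$.
\end{enumerate}
This was proved in Euclidean spaces by A.~B.~N\'emeth and S.~Z.~N\'emeth \cite{NN}. S.~Z.~N\'emeth \cite{N12} extended it to Hilbert spaces by means of lattice-like operations, which for self-dual cones go back to \cite{GST}. Later work has placed these properties in the settings of mutually polar retractions \cite{ABN1,ABN2}, mixed lattices \cite{J} and incomplete inner product spaces \cite{AB}.

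Few cones satisfy (i): a pointed generating one must be latticial \cite{IN1}. It is therefore natural to ask whether the duality can be improved to a comparison, valid for every cone, between the failure of (i) and the failure of (ii). The closest quantitative result known to us is in \cite[Section 4]{N26}, where the isotonicity defect of the scalar function $x\mapsto\|P_Kx\|$ is computed. It does not concern the defects of the projections themselves.

Our main result answers the question up to absolute constants. In the spirit of Hyers \cite{H} and Rassias \cite{R}, we compare the errors with the $\theta$-th power of the norm of the increment, $0\le\theta\le1$. The optimal exponents are then
\[
\frac1{2-\theta}\ \text{ for (ii)$\implies$(i)},\qquad
\frac{1-\theta}{2-\theta}\ \text{ for (i)$\implies$(ii)}.
\]
For absolute errors ($\theta=0$) exactly a square root is lost in each direction. For relative errors ($\theta=1$) the first implication is Lipschitz stable, while the second is not stable at all. The two exponents add up to $1$, so no choice of $\theta$ improves both.

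The extremal cones also set a limit to the method of \cite{N12}. Both (i) and (ii) can be written as identities in the linear and lattice-like operations, so one may hope to pass between them by calculation with the general identities of these operations. We show that this is impossible in both directions, even if all identities valid in Euclidean spaces may be used.

Lastly, it is remarked in \cite{N12} that its argument does not give the latticiality of the cones, for which that paper refers to \cite{IN1}. We give a reason for this: the duality does not need the completeness of the space, but latticiality does. Abdouli and Boulabiar \cite{AB} proved, without completeness, that a pointed generating cone is latticial if its projection exists and is both isotone and subadditive. Our example shows that neither property suffices alone.

Section 2 fixes the terminology and gives three lemmas. Section 3 contains the main result, and Sections 4 and 5 treat the identities and the incomplete spaces.

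\section{Preliminaries}

Let $X$ be a real inner product space, not necessarily complete, with closed unit ball $B$. We write $d(z,M)$ for the distance from $z$ to a set $M$. A \emph{cone} of $X$ is a nonempty set $K$, stable under addition and under multiplication by nonnegative scalars, in which every $x\in X$ has a nearest point $P_Kx$. Such a set is closed, and in a Hilbert space this is the usual notion of a closed convex cone. We write $x\le_Ky$ for $y-x\in K$. The cone is \emph{pointed} if $K\cap(-K)=\{0\}$ and \emph{generating} if $K-K=X$. A pointed cone is \emph{latticial} if any two vectors have a least upper bound for $\le_K$. A cone of $\R^n$ is \emph{simplicial} if it is generated by a basis.

Throughout, $L=K^*=\{y:\lng x,y\rng\ge0\text{ for all }x\in K\}$ is the dual of $K$, and $P=P_K$. The usual variational argument, which does not use completeness, gives
\begin{equation}\label{char}
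p=Px\iff p\in K,\quad p-x\in L,\quad \lng p,p-x\rng=0 .
\end{equation}
Hence $P$ is positively homogeneous and nonexpansive, and $\lng x,Px\rng=\|Px\|^2$. We need Moreau's theorem \cite{M62} in the following form.

\begin{lemma}\label{lm}
The set $L$ is a cone, $L^*=K$, and $P_Lx=x+P(-x)$. Moreover,
\begin{equation}\label{dist}
\begin{split}
d(z,K)&=\|P_L(-z)\|=\max_{l\in L\cap B}\lng -z,l\rng,\\
d(z,L)&=\|P(-z)\|=\max_{k\in K\cap B}\lng -z,k\rng .
\end{split}
\end{equation}
\end{lemma}

\begin{proof}
By (\ref{char}), the vector $q=x+P(-x)$ satisfies $q\in L$, $q-x\in K\subset L^*$ and $\lng q,q-x\rng=0$. So it is the point of $L$ nearest to $x$. In particular $P_L(-z)=Pz-z$. For $l\in L\cap B$ we have $\lng -z,l\rng\le\lng Pz-z,l\rng\le d(z,K)$, with equality for a suitable nonnegative multiple $l$ of $Pz-z$. This proves the first line of (\ref{dist}), which implies $L^*=K$. The second line follows by symmetry.
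\end{proof}

The next lemma gives both upper bounds of the main result. It combines the fact that $P$ is a gradient \cite{M65} with the symmetry of mixed differences, an idea familiar from the theory of submodular functions \cite{T}.

\begin{lemma}\label{lmix}
For $a,b,w\in X$ and $x_t=a+t(b-a)$ we have
\[
\lng Pa-Pb,w\rng-\tfrac12\|w\|^2\le\int_0^1\lng P(x_t-w)-Px_t,\,b-a\rng\,dt .
\]
\end{lemma}

\begin{proof}
Put $\varphi(x)=\frac12\|Px\|^2$. Then
\[
\varphi(x)=\max_{k\in K}\bigl(\lng x,k\rng-\tfrac12\|k\|^2\bigr)=\min_{l\in L}\tfrac12\|x+l\|^2,
\]
with the extrema attained at $k=Px$ and $l=Px-x$. Using these two vectors in the formulas for $\varphi(x+h)$, we obtain
\[
0\le\varphi(x+h)-\varphi(x)-\lng Px,h\rng\le\tfrac12\|h\|^2 .
\]
Thus $P$ is the gradient of $\varphi$, and the integral equals
\[
[\varphi(b-w)-\varphi(b)]-[\varphi(a-w)-\varphi(a)].
\]
The first bracket is at least $-\lng Pb,w\rng$, and the second is at most $-\lng Pa,w\rng+\frac12\|w\|^2$.
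\end{proof}

For a face $F$ of a polyhedral cone, let $\Pi_F$ be the orthogonal projection onto the linear span of $F$. The following fact is standard.

\begin{lemma}\label{lface}
Let $K\subset\R^n$ be a polyhedral cone. For each $x$ there is a face $F$ with $Px=\Pi_Fx$. For all $u,v$, the vector $Pv-Pu$ is a convex combination of the vectors $\Pi_F(v-u)$, where $F$ runs through the faces of $K$.
\end{lemma}

\begin{proof}
By (\ref{char}), $Px$ lies in the relative interior $\operatorname{ri}F$ exactly when $x\in\operatorname{ri}F-(L\cap F^\perp)$, and then $Px=\Pi_Fx$. These finitely many convex sets partition $\R^n$, so they cut the segment from $u$ to $v$ into intervals. Add the increments of the continuous mapping $P$ over these intervals.
\end{proof}

Fix $\theta\in[0,1]$, and agree that $0^0=1$. The \emph{isotonicity defect} $\iota_\theta(K)$ and the \emph{subadditivity defect} $\sigma_\theta(L)$ are the smallest nonnegative constants such that, for all $u,v\in B$,
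\begin{gather}
d(P_Kv-P_Ku,\,K)\le\iota_\theta(K)\,\|v-u\|^\theta\quad\text{if }u\le_Kv,\label{iota}\\
d(P_Lu+P_Lv-P_L(u+v),\,L)\le\sigma_\theta(L)\min\{\|u\|,\|v\|\}^\theta .\nonumber
\end{gather}
By homogeneity, $\iota_\theta(K)=0$ is equivalent to (i), and $\sigma_\theta(L)=0$ is equivalent to (ii). Put
\[
D(x,y)=Px+Py-P(x+y).
\]
Lemma \ref{lm} gives $P_Lu+P_Lv-P_L(u+v)=D(-u,-v)$. Since $D$ is symmetric, $\sigma_\theta(L)$ is also the smallest constant with
\begin{equation}\label{sigma}
d(D(x,y),L)\le\sigma_\theta(L)\,\|y\|^\theta\quad\text{for all }x,y\in B .
\end{equation}
We always have
\begin{equation}\label{triv}
d(Pv-Pu,K)\le\min\{\|u\|,\|v-u\|\},\qquad\|D(x,y)\|\le2\|y\| ,
\end{equation}
so $\iota_\theta(K)\le1$ and $\sigma_\theta(L)\le2$.

\section{The main result}

We denote the coordinate vectors of $\R^n$ by $e_1,\dots,e_n$.

\begin{theorem}\label{tm}
Let $0\le\theta\le1$, $\alpha=1/(2-\theta)$ and $0<\delta\le1$.
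\begin{enumerate}[(a)]
\item Any mutually dual cones $K,L$ of a real inner product space satisfy
\[
\iota_\theta(K)\le2\,\sigma_\theta(L)^{\alpha},\qquad
\sigma_\theta(L)\le4\,\iota_\theta(K)^{1-\alpha}.
\]
\item If $K\subset\R^3$ is generated by $e_1$, $(1,\delta,0)$ and $(1,-\delta,\delta)$, then
\[
\sigma_\theta(L)\le8\,\delta^{2-\theta},\qquad\iota_\theta(K)\ge\delta/3 .
\]
\item If $K\subset\R^4$ is generated by $e_1,e_2,e_3$ and $(1,\delta,\delta,\delta^2)$, then
\[
\iota_\theta(K)\le\delta^{2-\theta},\qquad\sigma_\theta(L)\ge\delta^{1-\theta}/12 .
\]
\end{enumerate}
Consequently, for $0<\varepsilon\le1$,
\begin{gather*}
\tfrac1{24}\,\varepsilon^{\alpha}\le\sup\{\iota_\theta(K):\sigma_\theta(K^*)\le\varepsilon\}\le2\,\varepsilon^{\alpha},\\
\tfrac1{12}\,\varepsilon^{1-\alpha}\le\sup\{\sigma_\theta(K^*):\iota_\theta(K)\le\varepsilon\}\le4\,\varepsilon^{1-\alpha}.
\end{gather*}
Here $K$ may run through all cones of Hilbert spaces, or only through the simplicial cones of $\R^3$ and of $\R^4$, respectively.
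\end{theorem}

\begin{proof}
Write $\iota=\iota_\theta(K)$ and $\sigma=\sigma_\theta(L)$.
\medskip

(a), \emph{first inequality.} Let $u,v\in B$ with $u\le_Kv$, and put $w=P_L(Pu-Pv)$. By (\ref{dist}) and (\ref{triv}),
\[
\|w\|=d(Pv-Pu,K)\le1,\qquad\lng Pu-Pv,w\rng=\|w\|^2 .
\]
Let $x_t=u+t(v-u)\in B$. As $w\in L$, we have $P(-w)=0$, so $Px_t-P(x_t-w)=D(x_t,-w)$. Since $v-u\in K$, formulas (\ref{dist}) and (\ref{sigma}) give
\[
\lng P(x_t-w)-Px_t,\,v-u\rng\le\sigma\|w\|^\theta\|v-u\| .
\]
By Lemma \ref{lmix}, $\frac12\|w\|^2\le\sigma\|w\|^\theta\|v-u\|$. Now $\|v-u\|\le2$, $\theta\le\alpha$ and $2\alpha-\theta\le1$. Therefore
\[
\|w\|\le(2\sigma\|v-u\|)^\alpha\le2^{2\alpha-\theta}\sigma^\alpha\|v-u\|^\theta\le2\sigma^\alpha\|v-u\|^\theta .
\]

(a), \emph{second inequality.} Let $x,y\in B$, $a=x+y$ and $b=Px+Py$. Then $Pb=b$ and $b-a=(Px-x)+(Py-y)\in L$, and the vectors $a$, $b$, $b-a$ lie in $2B$. Put $w=P(Pa-Pb)=P(-D(x,y))$. By (\ref{dist}) and (\ref{triv}),
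\[
\|w\|=d(D(x,y),L)\le2\|y\|,\qquad\lng Pa-Pb,w\rng=\|w\|^2 .
\]
For $x_t=a+t(b-a)$ we have $x_t-w\le_Kx_t$, and both vectors lie in $4B$. Rescaling (\ref{iota}) and using (\ref{dist}), we get
\[
\lng P(x_t-w)-Px_t,\,b-a\rng\le2\cdot4^{1-\theta}\iota\,\|w\|^\theta .
\]
Lemma \ref{lmix} now yields $\|w\|^{2-\theta}\le4^{2-\theta}\iota$, that is, $\|w\|\le4\iota^\alpha$. Since $\alpha(1-\theta)=1-\alpha$, the two bounds for $\|w\|$ combine to
\[
\|w\|\le(4\iota^\alpha)^{1-\theta}(2\|y\|)^\theta\le4\iota^{1-\alpha}\|y\|^\theta .
\]

(b) Every $z\in K$ satisfies $(z_2^2+z_3^2)^{1/2}\le\sqrt2\,\delta z_1$, because the generators do. So the nonzero vectors of $K$ make an angle of at most $\sqrt2\,\delta$ with $e_1$, and any two unit vectors of $K$ are at distance at most $\sqrt8\,\delta$.

Fix a unit vector $k\in K$ and put $\psi(z)=\|z\|-\lng k,z\rng\ge0$. For $z\in K\setminus\{0\}$, $\hat z=z/\|z\|$ and any $z'$ we have $\psi(z)=\frac12\|z\|\,\|\hat z-k\|^2$ and $\psi(z)-\psi(z')\le\lng\hat z-k,z-z'\rng$. Hence, for all $z,z'\in K$,
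\begin{equation}\label{psi}
\psi(z)\le4\delta^2\|z\|,\qquad\psi(z)-\psi(z')\le\sqrt8\,\delta\|z-z'\| .
\end{equation}
The function $\|Px\|=d(-x,L)$ is subadditive (see also \cite[Theorem 3.4]{N26}). Thus, for $x,y\in B$,
\[
\lng-D(x,y),k\rng\le\psi(Px)+\psi(Py)-\psi(P(x+y)).
\]
By the first estimate in (\ref{psi}), the right side is at most $8\delta^2$. By the second, applied to the pairs $(Px,P(x+y))$ and $(Py,0)$, it is at most $8\delta\|y\|$. As $k$ was arbitrary, (\ref{dist}) gives
\[
d(D(x,y),L)\le8\min\{\delta^2,\delta\|y\|\}\le8\delta^{2-\theta}\|y\|^\theta .
\]

For the lower bound take
\begin{equation}\label{witb}
u=\tfrac12(1,\delta,-\delta),\qquad v=e_1 .
\end{equation}
Then $u,v\in B$ and $v-u=\frac12(1,-\delta,\delta)\in K\cap B$. Since $e_3\in L$, (\ref{char}) gives $Pu=\frac12(1,\delta,0)$, and so $Pv-Pu=\frac12(1,-\delta,0)$. The unit vector $(e_2+e_3)/\sqrt2$ belongs to $L$. By (\ref{dist}),
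\[
\iota\ge d(Pv-Pu,K)\ge\delta/\sqrt8\ge\delta/3 .
\]

(c) Put $g=(1,\delta,\delta,\delta^2)$. In coordinates,
\[
K=\bigl\{z\in\R^4:\ 0\le z_4\le\min\{\delta^2z_1,\delta z_2,\delta z_3\}\bigr\}\subset\R^4_+ .
\]
We claim that, for every face $F$ and every $k\in K$,
\begin{equation}\label{claim}
\Pi_Fk\in\R^4_+,\qquad(\Pi_Fk)_4\le\delta\|k\| .
\end{equation}
This is clear if $F=K$. It is also clear if $g\notin F$, for then $\Pi_F$ is a coordinate projection which annihilates $e_4$. Any other face is generated by $g$ and the $e_i$ with $i\in I$, where $I$ is a proper subset of $\{1,2,3\}$. Let $h$ be obtained from $g$ by replacing the coordinates in $I$ with zeros. Then
\[
\Pi_Fk=\sum_{i\in I}k_ie_i+\frac{\lng k,h\rng}{\|h\|^2}\,h .
\]
Since $h\in\R^4_+$, $h_4=\delta^2$ and $\|h\|\ge\delta$, the claim follows.

Let $u,v\in B$ with $u\le_Kv$, and put $z=Pv-Pu$. By Lemma \ref{lface} and (\ref{claim}), $z\in\R^4_+$ and $z_4\le\delta\|v-u\|$. Also $z_4\le(Pv)_4\le\delta^2$. Since $z-z_4e_4\in K$, we obtain
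\[
d(z,K)\le z_4\le\min\{\delta^2,\delta\|v-u\|\}\le\delta^{2-\theta}\|v-u\|^\theta .
\]

For the lower bound let $0\le t\le\delta/2$. The orthogonal projection of $(1,t,0,1)$ onto the span of $e_1$ and $g$ is
\[
p_t=e_1+\lambda_t(0,1,1,\delta)=\Bigl(1-\frac{\lambda_t}\delta\Bigr)e_1+\frac{\lambda_t}\delta\,g,
\qquad\lambda_t=\frac{t+\delta}{2+\delta^2}.
\]
We have $t\le\lambda_t\le\delta$, so $p_t\in K$. The vector $p_t-(1,t,0,1)$ is orthogonal to $e_1$ and $g$, and its scalar products with $e_2$ and $e_3$ are $\lambda_t-t\ge0$ and $\lambda_t\ge0$. By (\ref{char}), $P(1,t,0,1)=p_t$. Now take
\begin{equation}\label{witc}
x=\tfrac12(1,0,0,1),\qquad y=\tfrac\delta4\,e_2 .
\end{equation}
Then $Px=\frac12p_0$, $Py=y$ and $P(x+y)=\frac12p_{\delta/2}$. Using $e_3\in K$ in (\ref{dist}), we find
\[
d(D(x,y),L)\ge\frac{\lambda_{\delta/2}-\lambda_0}2=\frac{\|y\|}{2+\delta^2}\ge\frac{\|y\|}3 .
\]
Hence $\sigma\ge\frac13(\delta/4)^{1-\theta}\ge\delta^{1-\theta}/12$.
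\medskip

The last assertion follows from (a), from (b) with $\delta=(\varepsilon/8)^\alpha$, and from (c) with $\delta=\varepsilon^\alpha$.
\end{proof}

Part (a) with $\theta=0$ contains the equivalence of (i) and (ii), and it does not require completeness.

\section{The identities of the lattice-like operations}

Put $Qx=x+P(-x)$, so that $Q=P_L$. The lattice-like operations of \cite{N12} are
\[
x\sqcup_Ky=P_{x+K}\,y=x+P(y-x),\qquad x\sqcap_Ky=P_{x-K}\,y=x-P(x-y),
\]
and the two analogous operations with $L$ and $Q$ in place of $K$ and $P$. Conversely, $Px=0\sqcup_Kx$. It is therefore enough to consider \emph{terms} built from variables by finitely many real linear combinations and applications of the symbol $P$.

Call a real vector space $V$ with a mapping $P:V\to V$ a \emph{model} if every term which vanishes identically for all cone projections in Euclidean spaces also vanishes identically in $V$. In particular, a model satisfies every identity of the linear and lattice-like operations which holds for all cones of Hilbert spaces. No scalar product or continuity is assumed on $V$.

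In a model define $Q$ as above, and let $K$ and $L$ be the ranges of $P$ and $Q$. The identities $P(\lambda Px+\mu Py)=\lambda Px+\mu Py$ for $\lambda,\mu\ge0$, and their analogues for $Q$, show that $K$ and $L$ are convex cones in the algebraic sense and that
\[
K=\{z:Pz=z\}=\{z:Q(-z)=0\},\qquad L=\{z:Qz=z\}=\{z:P(-z)=0\}.
\]
Since also $P(x-Px)=0$, the mappings $P$ and $I-P$ are mutually polar retractions in the sense of \cite{ABN2}. Statements (i) and (ii) make sense in a model, with $P$ and $Q$ in place of $P_K$ and $P_L$.

\begin{theorem}\label{tid}
There is a model of dimension $6$ in which (ii) holds and (i) fails, and a model of dimension $8$ in which (i) holds and (ii) fails.
\end{theorem}

\begin{proof}
Let $P_\delta$ be the projection onto the cone of Theorem \ref{tm}(b), with $n=3$, or onto that of Theorem \ref{tm}(c), with $n=4$. We shall compute modulo $\delta^2$, as one does with dual numbers. Put $V=\R^n\times\R^n$, and say that a family $(z_\delta)$ in $\R^n$ \emph{represents} $(a,b)\in V$ if $z_\delta=a+\delta b+O(\delta^2)$ as $\delta\downarrow0$. A family represents at most one element.

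Let $z_\delta=a+\delta b$. Label the faces $F$ by subsets of the generators, so that the entries of each $\Pi_F$ are rational functions of $\delta$. By (\ref{char}), $P_\delta z_\delta=\Pi_Fz_\delta$ holds exactly when the following numbers are nonnegative: the coordinates of $\Pi_Fz_\delta$ in the basis of generators, and the scalar products of $\Pi_Fz_\delta-z_\delta$ with the generators. Over all $F$, these are finitely many rational functions of $\delta$, so their signs are constant on some interval $(0,\delta_0)$. By Lemma \ref{lface}, one label $F$ serves on the whole interval. There $P_\delta z_\delta$ is a bounded rational function of $\delta$, so it has no pole at $0$ and represents an element of $V$. Define $P(a,b)$ to be this element.

The mappings $P_\delta$ are nonexpansive. Hence $(P_\delta z_\delta)$ represents $P(a,b)$ for every family $(z_\delta)$ which represents $(a,b)$. By induction on terms, the values of a term in $(\R^n,P_\delta)$ at representing families represent its value in $(V,P)$. Therefore $(V,P)$ is a model.

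In a model, (i) and (ii) are equivalent, respectively, to the identical vanishing of the terms
\[
S(x,y)=Q\bigl(Px-P(x+Py)\bigr),\qquad T(x,y)=P\bigl(P(x+y)-Px-Py\bigr).
\]
For the projection onto a cone, (\ref{dist}) gives
\[
\|S(x,y)\|=d(P(x+Py)-Px,K),\qquad\|T(x,y)\|=d(D(x,y),L).
\]
We now use Theorem \ref{tm} with $\theta=0$.

In case (b), the values of $T$ at bounded arguments are $O(\delta^2)$, so $T$ vanishes in $V$. The vectors (\ref{witb}) are affine in $\delta$ and satisfy $\|S(u,v-u)\|\ge\delta/3$, so $S$ does not vanish in $V$.

In case (c), the values of $S$ at bounded arguments are $O(\delta^2)$, so $S$ vanishes in $V$. The vectors (\ref{witc}) are affine in $\delta$ and satisfy $\|T(x,y)\|\ge\delta/12$, so $T$ does not vanish in $V$.
\end{proof}

\section{Latticiality and completeness}

\begin{theorem}\label{tinc}
There is an incomplete real inner product space with mutually dual pointed generating cones $K$ and $L$ such that $P_K$ is isotone and $P_L$ is subadditive, but neither $K$ nor $L$ is latticial.
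\end{theorem}

\begin{proof}
Let $X$ consist of the Lipschitz mappings $z=(f,g):[0,1]\to\R^2$ with $g(0)=0$. It is a proper dense subspace of $L^2([0,1];\R^2)$, whose scalar product we use. For $t\in[0,1]$ consider the mutually dual planar cones
\[
K_t=\{(a,b):a\ge0,\ |b|\le ta\},\qquad L_t=\{(a,b):a\ge t|b|\}.
\]
Since $K_t\subset L_t$, the orthogonal projection onto the span of any face of $K_t$ maps $K_t$ into itself. By Lemma \ref{lface}, $P_{K_t}$ is isotone. Checking separately the points of $K_t$, those of $-L_t$ and the remaining ones, we find $P_{K_t}(a,b)=(p,q)$, where
\[
p=\max\Bigl\{0,\,a,\,\frac{a+t|b|}{1+t^2}\Bigr\},\qquad q=\max\{-tp,\,\min\{b,tp\}\}.
\]
These expressions are Lipschitz in $(t,a,b)$ on bounded sets, and $q=0$ for $t=0$. So the pointwise projection $t\mapsto P_{K_t}z(t)$ of any $z\in X$ belongs to $X$. It is then the point nearest to $z$ in
\[
K=\{z\in X:z(t)\in K_t\text{ for all }t\}.
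\]
Thus $K$ is a cone and $P_K$ is isotone. By (\ref{dist}), its dual is
\[
L=\{z\in X:P_K(-z)=0\}=\{z\in X:z(t)\in L_t\text{ for all }t\},
\]
and $P_L$ is subadditive by Theorem \ref{tm}(a).

Both cones are pointed, since $K_t$ and $L_t$ are pointed for $t>0$. If $(f,g)\in X$, then $|g(t)|/t$ is bounded, so $(f,g)+(c,0)\in K$ for a large constant $c$. As $(c,0)\in K\subset L$, both cones are generating.

Let $M$ be $K$ or $L$, and let $M_t$ be the corresponding planar cone. Fix $z\in X$. For $t>0$ the cone $M_t$ is simplicial, so $z(t)$ and $-z(t)$ have a supremum $m(t)$ with respect to it. One obtains $m(t)$ by taking absolute values in the coordinates $a\pm b/t$ if $M=K$, and in the coordinates $a\pm tb$ if $M=L$. In particular, $m$ is Lipschitz away from $0$.

Suppose that $z$ and $-z$ have a supremum $s$ in $(X,\le_M)$. Given $t_0\in(0,1]$, choose a Lipschitz function $\chi:[0,1]\to[0,1]$ which vanishes near $0$ and has $\chi(t_0)=1$. Then $\chi m+(1-\chi)s\in X$ is an upper bound of $z$ and $-z$, so $m(t_0)-s(t_0)\in M_{t_0}$. Also $s(t_0)-m(t_0)\in M_{t_0}$, because $s(t_0)$ is an upper bound of $\pm z(t_0)$. Hence $m=s$ on $(0,1]$, and $m$ is Lipschitz on this whole interval.

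However, for $M=K$ the element $z(t)=(0,t^{3/2})$ of $X$ gives
\[
m(t)=(t^{1/2},0),
\]
and for $M=L$ the element $z(t)=(t^2\sin(1/t),\,t)$ of $X$, with $z(0)=0$, gives
\[
m(t)=(t^2,\,t\sin(1/t)).
\]
Neither mapping is Lipschitz on $(0,1]$, so neither cone is latticial.
\end{proof}

\end{document}
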